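\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\av}[1]{\langle #1\rangle_n}
\newcommand{\eqd}{\overset{d}{=}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Power means with the same law]{Power means with the same law and characterizations of Poincar\'e and Cauchy distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when two power means of different orders in $[-1,1]$ have the same law for all large sample sizes, for a non-constant i.i.d.\ sample from the closed upper half-plane with the origin removed.
We show that the two means must be the arithmetic and the harmonic mean.
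If the sample is not almost surely real, then these two have the same law exactly for the Poincar\'e distributions.
If the sample is real and has a density, then they have the same law exactly for the Cauchy distributions.
No moment assumptions are made.
\end{abstract}

\maketitle

\section{Introduction}

The inequality between the arithmetic, geometric and harmonic means is one of the basic facts of analysis.
More generally, the power mean $(\frac1n\sum_{j=1}^n x_j^p)^{1/p}$ of positive numbers, not all equal, is strictly increasing in $p$.
Hence two power means of a non-constant positive i.i.d.\ sample of size $n\ge2$ never have the same law.
For samples of both signs, or for complex samples, there is no such ordering, and different means can behave alike.

Complex-valued quasi-arithmetic and power means of random variables were studied by Akaoka, Okamura and Otobe \cite{AOO1,AOO2}.
Let $Z_1,Z_2,\dots$ be i.i.d.\ copies of a non-zero random variable $Z$ in the closure of the upper half-plane $\mathbb H$, and let
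\[ M_{n,p}:=\Bigl(\frac1n\sum_{j=1}^n Z_j^p\Bigr)^{1/p},\qquad -1\le p\le1, \]
where $p=0$ stands for the geometric mean.
Okamura and Otobe \cite[Section 5]{OO} treat two families for which $E[M_{n,p}]$ depends on neither $n$ nor $p$.
One consists of the Cauchy distributions translated into $\mathbb H$, with $p<0$.
The other consists of the {\it Poincar\'e distributions} of Tojo and Yoshino \cite{TY}, which are the half-plane form of the hyperboloid distributions \cite{Jensen,NO}.
This invariance does not single out the two families.
By the mean value property, it also holds for the uniform distribution on any circle in $\mathbb H$.
In the same direction, Nakayasu \cite{Nakayasu} observed that $E[Z]=E[Z^{-1}]^{-1}$ for complex lognormal variables.

In this paper we replace the expectation by the {\it law}.
For $-1\le q<p\le1$, we ask which non-constant $Z$ satisfy
\begin{equation}\label{eq:main}
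M_{n,p}\eqd M_{n,q}\quad\text{for all sufficiently large } n.
\end{equation}
The answer leads back to the Poincar\'e and Cauchy distributions.
We show that \eqref{eq:main} forces $(p,q)=(1,-1)$.
For this pair, if $P(Z\in\mathbb H)>0$, then \eqref{eq:main} holds if and only if $Z$ follows a Poincar\'e distribution (Theorem \ref{thm:poincare}).
These two assertions need neither moments nor a density.
If $Z$ is real and has a density, then \eqref{eq:main} holds for this pair if and only if $Z$ follows a Cauchy distribution (Theorem \ref{thm:cauchy}).
In place of a density, it suffices that the characteristic functions of $Z$ and $1/Z$ vanish at infinity.
The one case that we leave open is the pair $(1,-1)$ for real $Z$ without this decay.

The ``if'' parts follow quickly from known facts.
They are classical for Cauchy distributions.
A Poincar\'e variable has an inverse Gaussian imaginary part and a conditionally Gaussian real part, and Barndorff-Nielsen and Bl\ae sild \cite{BB1,BB2} showed that such models are reproduced by arithmetic means.
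The family is also invariant under $SL(2,\mathbb R)$; see \cite{TY,NO}.
Our contribution is the converse, which to our knowledge has not been considered.
The nearest results concern the real line.
Menon \cite{Menon1,Menon2} characterized the Cauchy distribution by stability properties of sums and reciprocals, Knight \cite{Knight} by the invariance of its type under M\"obius maps, and Okamura \cite{Okamura} by its M\"obius and Mellin transforms.
In contrast, \eqref{eq:main} does not prescribe the common law of the two means, or relate it to the type of $Z$.

We now explain the method.
Apart from the real arithmetic--harmonic case, two power means respond so differently to one large observation that \eqref{eq:main} makes all moments of $Z$ finite.
Then \eqref{eq:main} says that a non-linear holomorphic function of one sample average is distributed as another sample average.
The $m$-th cumulants of an average are exactly proportional to $n^{1-m}$, so every correction term of the delta method has to vanish.
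Daniels \cite{Daniels} used the vanishing of correction terms in a similar spirit to find the laws with an exact saddlepoint approximation.
In our case, the equations up to order $n^{-4}$ are inconsistent unless $q=-p$.
If $q=-p$, then the full system determines all cumulants from those of orders two and three, and the Poincar\'e family realizes every admissible choice of these.
On the real line there are no moments to work with.
There we show instead that \eqref{eq:main} makes the characteristic function analytic on a half-line.

Section \ref{sec:examples} verifies \eqref{eq:main} for the two families.
Section \ref{sec:int} derives integrability from \eqref{eq:main}, and Section \ref{sec:cum} solves the equations for the cumulants.
The characterizations are proved in Section \ref{sec:char}.

\subsection{Notation}

Let $\mathbb H^*:=\overline{\mathbb H}\setminus\{0\}$.
Logarithms and powers are principal, with arguments in $(-\pi,\pi]$.
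For a random variable $Y$, let $\av{Y}$ be the average of $n$ independent copies of $Y$; if $Y=f(Z)$, the copies are $f(Z_1),\dots,f(Z_n)$.
Thus $M_{n,p}=\av{Z^p}^{1/p}$ and $M_{n,0}=\exp\av{\log Z}$.
For $0<|p|\le1$ and $z\in\mathbb H^*$, the point $z^p$ lies in the convex sector between the arguments $0$ and $p\pi$, and
\begin{equation}\label{eq:sector}
\Re(e^{-ip\pi/2}z^p)\ge0,\quad\text{with equality only if $|p|=1$ and $z\in\mathbb R$.}
\end{equation}
So $\av{Z^p}$ can vanish only for $p=1$ or $p=-1$, and we then let $M_{n,1}=0$ or $M_{n,-1}=\infty$.
Otherwise $M_{n,p}\in\mathbb H^*$, $M_{n,p}^p=\av{Z^p}$ and $\log M_{n,0}=\av{\log Z}$.

We write $O(n^{-\infty})$ for a sequence which is $O(n^{-N})$ for every $N$.
If $U$ is a centered complex random variable with all moments finite, we define homogeneous polynomials $K^U_m(s,t)$ of degree $m$ by the formal identity
\[ \log E\bigl[\exp(sU+t\overline U)\bigr]=\sum_{m\ge2}K_m^U(s,t). \]
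Exchanging $s$ and $t$ conjugates the coefficients of $K_m^U$.

\section{Arithmetic and harmonic means}\label{sec:examples}

Let $a,c>0$ and $b\in\mathbb R$ satisfy $ac>b^2$, and put $D:=\sqrt{ac-b^2}$.
The Poincar\'e distribution $\mathrm{Po}(a,b,c)$ is the probability measure
\[ \frac{De^{2D}}{\pi}\exp\Bigl(-\frac{a(x^2+y^2)+2bx+c}{y}\Bigr)\frac{dx\,dy}{y^2},\qquad x+iy\in\mathbb H. \]
If $Z$ has this law, then $E[Z]=(-b+iD)/a$, and $E[e^{t|Z|}]<\infty$ for small $t>0$ \cite[Theorem 5.4 and Lemma 5.5]{OO}.
Positive multiples of $Z$ again follow Poincar\'e distributions.

\begin{Prop}\label{prop:if}
Let $n\ge1$.\\
(i) If $Z$ follows $\mathrm{Po}(a,b,c)$, then $M_{n,1}$ and $M_{n,-1}$ both follow $\mathrm{Po}(na,nb,nc)$.\\
(ii) If $Z$ follows a Cauchy distribution, then $M_{n,1}\eqd M_{n,-1}\eqd Z$.
\end{Prop}

\begin{proof}
(i) We integrate in $x$ as in \cite[Proposition 5.3]{OO}, and then use $\int_0^\infty y^{-3/2}e^{-Ay-B/y}dy=\sqrt{\pi/B}\,e^{-2\sqrt{AB}}$.
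For $\xi\in\mathbb R$ and $\lambda\ge0$, this gives
\begin{equation}\label{eq:laplace}
E\bigl[e^{i\xi\Re Z-\lambda\Im Z}\bigr]=\exp\Bigl(-\frac{i\xi b}{a}+2D-2D\sqrt{1+\frac\lambda a+\frac{\xi^2}{4a^2}}\Bigr).
\end{equation}
Dividing $(\xi,\lambda)$ by $n$ and taking the $n$-th power amounts to multiplying $(a,b,D)$ by $n$.
This proves the claim for $M_{n,1}$.
The map $z\mapsto-1/z$ preserves $dx\,dy/y^2$ and sends $\mathrm{Po}(a,b,c)$ to $\mathrm{Po}(c,-b,a)$.
Hence $-1/M_{n,-1}=\av{-1/Z}$ follows $\mathrm{Po}(nc,-nb,na)$, and the claim for $M_{n,-1}$ follows.

(ii) Both $Z$ and $1/Z$ follow Cauchy distributions, so $\av{Z}\eqd Z$ and $\av{1/Z}\eqd1/Z$.
\end{proof}

We will need the range of the first two cumulant polynomials.

\begin{Lem}\label{lem:range}
Let $v>0$, and let $\alpha\in\mathbb C$ satisfy $\Re\alpha=-v^2/2$.
Then there is a Poincar\'e variable $Z$ such that $U:=1-Z/E[Z]$ has $K_2^U=vst$ and $K_3^U=\alpha s^2t+\overline\alpha st^2$.
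\end{Lem}

\begin{proof}
Let $\beta:=E[Z]$ and $w:=1-i(s-t)/(2a)$.
Formula \eqref{eq:laplace} extends holomorphically to small complex $\xi$ and $\lambda$.
With $i\xi=s+t$ and $\lambda=-i(s-t)$, it becomes
\[ \log E\bigl[e^{s(Z-\beta)+t(\overline Z-\overline\beta)}\bigr]=2D\Bigl(w-\sqrt{w^2-\frac{st}{a^2}}\Bigr)=\frac D{a^2}st\Bigl(1+\frac{i(s-t)}{2a}\Bigr)+\cdots, \]
where the omitted terms have degree at least four.
For $0<\vartheta<\pi$, take $a=c=(\sin\vartheta)/v$ and $b=-a\cos\vartheta$.
Then $\beta=e^{i\vartheta}$ and $D/a^2=v$.
We replace $(s,t)$ by $(-s/\beta,-t/\overline\beta)$ and obtain the stated polynomials with $\alpha=-v^2(1+i\cot\vartheta)/2$.
It remains to choose $\vartheta$.
\end{proof}

\section{Integrability}\label{sec:int}

In this section and the next, we work under the following assumption.

\medskip
\noindent{\bf (A)} $Z$ is $\mathbb H^*$-valued and satisfies \eqref{eq:main}, where $-1\le q<p\le1$ and $p>0$. Furthermore, $P(Z\in\mathbb H)>0$ or $-1<q<p<1$.

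\begin{Lem}\label{lem:moments}
Let $Y$ be a complex random variable.
If $P(|\av{Y}|>C)=O(n^{-\infty})$ for some $C>0$, then all moments of $Y$ are finite.
\end{Lem}

\begin{proof}
The $n$-th copy of $Y$ equals $n\av{Y}-(n-1)\langle Y\rangle_{n-1}$.
Hence $P(|Y|>2Cn)=O(n^{-\infty})$.
\end{proof}

\begin{Prop}\label{prop:moments}
Under (A), $E[|Z|^N]<\infty$ for every $N>0$.
\end{Prop}

\begin{proof}[Proof for $q<0$]
By \eqref{eq:sector} and (A), $Y:=\Re(e^{-iq\pi/2}Z^q)$ is non-negative and not almost surely zero.
Define $c>0$ by $E[e^{-Y}]=e^{-2c}$.
Markov's inequality gives $P(\av{Y}\le c)\le e^{-cn}$.
Since $|\av{Z^q}|\ge\av{Y}$, we have, for large $n$,
\[ P\bigl(|\av{Z^p}|>c^{p/q}\bigr)=P\bigl(|M_{n,p}|>c^{1/q}\bigr)=P\bigl(|M_{n,q}|>c^{1/q}\bigr)\le e^{-cn}. \]
Now Lemma \ref{lem:moments} applies to $Z^p$.
\end{proof}

\begin{proof}[Proof for $q\ge0$]
Let $r:=\max\{q,p/2\}$, so that $0<r<p$.
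Fix $n\ge2$ so large that $M_{n,p}\eqd M_{n,q}$ and $(2n)^{-1/p}\ge2\delta$, where $\delta:=(2/n)^{1/r}$.
Fix $\eta\in(0,1)$ with $n\eta^r\le1/2$.
Let $R\ge R'$ be the two largest of $|Z_1|,\dots,|Z_n|$, and let $B:=\{R'\le\eta R\}$.
We always have $|M_{n,q}|\le\av{|Z|^r}^{1/r}\le R$.
On $B$, the largest term dominates both sums, and
\[ |M_{n,q}|\le\delta R,\qquad |M_{n,p}|\ge(2n)^{-1/p}R\ge2\delta R. \]
Let $x:=\delta2^{k+1}$, where $k$ is an integer.
Since the two means have the same law,
\begin{align*}
P(B,\ 2^k<R\le2^{k+1})&\le P(|M_{n,q}|\le x<|M_{n,p}|)\\
&=P(|M_{n,p}|\le x<|M_{n,q}|)\le P(B^c,\ R>x).
\end{align*}
Let $a_k:=P(2^k<|Z|\le2^{k+1})$ and $a_k^*:=\sup_{j\ge k}a_j$.
The left-hand side is at least $a_kP(|Z|\le\eta2^k)^{n-1}$, which is at least $a_k/2$ for large $k$.
The right-hand side is at most
\[ n^2P\bigl(|Z_1|>x,\ \eta|Z_1|<|Z_2|\le|Z_1|\bigr). \]
Take a positive integer $\ell$ with $2^{-\ell}\le\eta\delta$.
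For $y>x$, the interval $(\eta y,y]$ is covered by $\ell+1$ intervals $(2^j,2^{j+1}]$ with $j\ge k-\ell$.
Therefore, for large $k$,
\[ a_k\le2n^2(\ell+1)\,P(|Z|>\delta2^{k+1})\,a^*_{k-\ell}. \]
This bound is non-increasing in $k$, so it also bounds $a_k^*$.
The factor in front of $a^*_{k-\ell}$ tends to zero.
By iteration, $a_k^*=O(2^{-Nk})$ as $k\to\infty$ for every $N$.
\end{proof}

\section{Equations for cumulants}\label{sec:cum}

We continue to assume (A).
By \eqref{eq:sector}, $E[Z^p]\ne0$, and $\beta:=E[Z^p]^{1/p}$ belongs to $\mathbb H^*$.
Let $\kappa\ne0$ be a real number, to be chosen later.
For $z\in\mathbb H^*$, let
\[ f_r(z):=\frac\kappa r\Bigl(\frac{z^r}{\beta^r}-1\Bigr)\quad(r\ne0),\qquad f_0(z):=\kappa(\log z-\log\beta). \]
Let $U:=f_p(Z)$ and $V:=f_q(Z)$.
Then $U$ is centered and has all moments.
Define $h$ on the disc $|u|<|\kappa|/p$ by
\begin{equation}\label{eq:h}
h(0)=0,\qquad h'(u)=(1+pu/\kappa)^{q/p-1}.
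\end{equation}
If $f_p(z)$ lies in this disc, then $f_q(z)=h(f_p(z))$.
Indeed, $p(\log z-\log\beta)$ has imaginary part in $[-\pi,\pi]$, and its exponential $1+pf_p(z)/\kappa$ has positive real part, so it is the principal logarithm of that number.

We define real numbers $T_{ja}$ and a linear operator $\mathcal T$ on $\mathbb C[s,t]$ by
\[ \frac{h(u)^j}{j!}=\sum_{a\ge j}T_{ja}\frac{u^a}{a!},\qquad \mathcal T(s^at^b):=\sum_{j\le a,\ l\le b}T_{ja}T_{lb}\,s^jt^l, \]
and put $T_{ja}:=0$ for $a<j$.
We let $\mathcal T$ act coefficientwise on formal power series in $\varepsilon$, such as
\[ G^U:=\exp\Bigl(\sum_{m\ge2}\varepsilon^{m-1}K_m^U\Bigr)\in\mathbb C[s,t][[\varepsilon]]. \]
The coefficient of $s^at^b$ in $G^U$ is a polynomial in $\varepsilon$, divisible by $\varepsilon^{\lceil(a+b)/2\rceil}$.
By the additivity of cumulants, its value at $\varepsilon=1/n$ is
\[ \mu^U_{ab}(n):=\frac1{a!\,b!}E\Bigl[\av{U}^a\,\av{\overline U}^b\Bigr]. \]

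\begin{Prop}\label{prop:formal}
Under (A), $V$ is centered and has all moments, and $G^V=\mathcal TG^U$.
\end{Prop}

\begin{proof}
Let $n$ be large.
Since $M_{n,p}\ne\infty$ and $M_{n,q}\ne0$, both means lie in $\mathbb H^*$ almost surely by \eqref{eq:main}.
We have $f_p(M_{n,p})=\av{U}$ and
\[ V_n^*:=f_q(M_{n,p})\eqd f_q(M_{n,q})=\av{V}. \]
On the event $B_n:=\{|\av{U}|\le|\kappa|/(2p)\}$, we have $V_n^*=h(\av{U})$.
Since $E[|\av{U}|^k]=O(n^{-k/2})$ for every $k$, it holds that $P(B_n^c)=O(n^{-\infty})$.
By Lemma \ref{lem:moments}, $V$ has all moments.
Moreover $\av{V}\to0$ in probability, so $E[V]=0$.

Each moment of $V_n^*$ and of $\av{U}$ is bounded in $n$.
By the Cauchy--Schwarz inequality, $B_n^c$ contributes $O(n^{-\infty})$ to it.
Taylor's formula on $B_n$ now gives, for all $j$, $l$ and $N$,
\[ \mu^V_{jl}(n)=\sum_{a+b\le2N}T_{ja}T_{lb}\,\mu^U_{ab}(n)+O(n^{-N-1/2}). \]
We compare the coefficients of $n^{-N}$ and obtain the assertion.
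\end{proof}

For $k\ge1$, every monomial in the coefficient of $\varepsilon^k$ in $G^V$ has degree at least $k+1$.
Therefore,
\begin{equation}\label{eq:vanish}
\text{the coefficient of $\varepsilon^ks^jt^l$ in $\mathcal TG^U$ is zero if $k\ge1$ and $j+l\le k$.}
\end{equation}

\begin{Lem}\label{lem:st}
Under (A), every $K_m^U$ is divisible by $st$.
In particular, $K_2^U=vst$, where $v:=E[|U|^2]$.
\end{Lem}

\begin{proof}
Suppose that $K_m^U(s,0)=cs^m$ with $c\ne0$, and let $m\ge2$ be minimal.
The operator $\mathcal T$ commutes with setting $t=0$.
Hence the coefficient of $\varepsilon^{m-1}s^{m-1}$ in $\mathcal TG^U$ is $cT_{m-1,m}=c\binom m2h''(0)$.
Since $h''(0)=(q-p)/\kappa\ne0$, this contradicts \eqref{eq:vanish}.
By conjugation, we also have $K_m^U(0,t)=0$.
\end{proof}

We first determine the orders.

\begin{Prop}\label{prop:orders}
If (A) holds and $Z$ is not constant, then $q=-p$.
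\end{Prop}

\begin{proof}
Let $\kappa:=q-p$.
By \eqref{eq:h},
\[ h''(0)=1,\qquad d:=h'''(0)=\frac{q-2p}{q-p},\qquad g:=h^{(4)}(0)=2d^2-d. \]
Suppose that $q\ne-p$, that is, $2d\ne3$.
The vectors $\mathbf t_j:=(T_{ja})_{1\le a\le4}$ are
\[ \mathbf t_1=(1,1,d,g),\qquad\mathbf t_2=(0,1,3,4d+3),\qquad\mathbf t_3=(0,0,1,6). \]
Since $Z$ is not constant, $v>0$.
Let $k_m:=K_m^U/v^{m-1}$.
The coefficients of $(v\varepsilon)^2$, $(v\varepsilon)^3$ and $(v\varepsilon)^4$ in $G^U$ are
\[ k_3+\frac{s^2t^2}2,\qquad k_4+stk_3+\frac{s^3t^3}6,\qquad k_5+stk_4+\frac{k_3^2}2+\frac{s^2t^2k_3}2+\frac{s^4t^4}{24}. \]
Let $W_2$, $W_3$ and $W_4$ be the symmetric matrices of sizes $2$, $3$ and $4$ whose $(a,b)$ entries, $a,b\ge1$, are the real parts of the coefficients of $s^at^b$ in these three polynomials.
By \eqref{eq:vanish} and Lemma \ref{lem:st},
\begin{equation}\label{eq:bilinear}
\mathbf t_j\cdot W_k\mathbf t_l=0,\qquad j+l\le k,
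\end{equation}
where the vectors are truncated to their first $k$ entries.

Write $k_3=\alpha s^2t+\overline\alpha st^2$.
For $k=2$, \eqref{eq:bilinear} reads $2\Re\alpha+1/2=0$.
Hence $\Re\alpha=-1/4$, $\sigma:=|\alpha|^2>0$ and $\Re(\alpha^2)=1/8-\sigma$.

For $k=3$, there are real numbers $\xi$ and $\eta$, coming from $k_4$, such that
\[ W_3=\begin{pmatrix}0&0&\xi\\0&\eta&-1/4\\\xi&-1/4&1/6\end{pmatrix}. \]
The cases $(j,l)=(1,1)$ and $(2,1)$ of \eqref{eq:bilinear} are
\[ \eta+2d\xi-\frac d2+\frac{d^2}6=0,\qquad\eta+3\xi+\frac{d-3}4=0. \]
Their difference is $(2d-3)(\xi+(d-3)/12)=0$.
Hence $\xi=(3-d)/12$ and $\eta=0$.

For $k=4$, there are therefore real numbers $x_1$ and $x_2$, coming from $k_5$, such that
\[ W_4=\begin{pmatrix}0&0&0&x_1\\0&0&x_2&\rho\\0&x_2&\sigma&-1/8\\x_1&\rho&-1/8&1/24\end{pmatrix},\qquad\rho:=\xi+\frac{\Re(\alpha^2)}2=\frac{15-4d}{48}-\frac\sigma2. \]
The case $(j,l)=(2,2)$ is
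\[ 6x_2+9\sigma+(4d+3)\Bigl(2\rho-\frac34+\frac{4d+3}{24}\Bigr)=0. \]
The last bracket equals $-\sigma$, so $x_2=(2d-3)\sigma/3$.
The vector $y:=W_4\mathbf t_1$ has the entries
\[ y_1=gx_1,\quad y_2=dx_2+g\rho,\quad y_3=x_2+d\sigma-\frac g8,\quad y_4=x_1+\rho-\frac d8+\frac g{24}. \]
It is orthogonal to $\mathbf t_3$, $\mathbf t_2$ and $\mathbf t_1$, which means that
\[ y_3=-6y_4,\qquad y_2=(15-4d)y_4,\qquad gy_4-y_1=(15-10d+2g)y_4. \]
The first relation gives $y_4=g/48-(5d-3)\sigma/18$.
We insert this into the right-hand sides of the other two.
Their left-hand sides are
\[ y_2=\frac{g(15-4d)}{48}+\Bigl(\frac{d(2d-3)}3-\frac g2\Bigr)\sigma,\qquad gy_4-y_1=\frac{g(15-10d+2g)}{48}-\frac{g\sigma}2. \]
The terms without $\sigma$ cancel, and division by $\sigma$ leaves
\[ 6d(2d-3)+(15-4d)(5d-3)=9g,\qquad(15-10d+2g)(5d-3)=9g. \]
Since $g=2d^2-d$, these equations are
\[ 13(2d^2-6d+3)+6=0,\qquad5(2d-3)(2d^2-6d+3)=0. \]
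They are incompatible, because $2d\ne3$.
\end{proof}

We next determine the law.

\begin{Prop}\label{prop:law}
If (A) holds with $q=-p$ and $Z$ is not constant, then $Z^p\eqd\gamma\widetilde Z$ for a complex number $\gamma\ne0$ and a Poincar\'e variable $\widetilde Z$.
\end{Prop}

\begin{proof}
Let $\kappa:=-p$.
Then $U=1-Z^p/E[Z^p]$ and $h(u)=u/(1-u)$.
Let
\[ \Delta:=s\partial_s^2+t\partial_t^2,\qquad\Gamma(P,Q):=s\,\partial_sP\,\partial_sQ+t\,\partial_tP\,\partial_tQ. \]
The operator $\Delta$ lowers the degree by one.
The function $\exp(su/(1-\tau u))$ is annihilated by $\partial_\tau-s\partial_s^2$.
Hence $\exp(s\partial_s^2)e^{su}=e^{sh(u)}$ as power series in $u$, and $\mathcal T=e^\Delta$.
Write
\[ \log\bigl(e^{\tau\Delta}G^U\bigr)=\sum_{m\ge2}\varepsilon^{m-1}F_m(\tau). \]
Since $\Delta e^F=e^F(\Delta F+\Gamma(F,F))$, we have
\begin{equation}\label{eq:flow}
\partial_\tau F_m=\Delta F_m+\sum_{j,l\ge2,\ j+l=m+1}\Gamma(F_j,F_l),\qquad F_m(0)=K_m^U.
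\end{equation}
By Proposition \ref{prop:formal}, $F_m(1)=K_m^V$ is {\it homogeneous} of degree $m$.

By Lemma \ref{lem:st}, $F_2(\tau)=vst$ and $K_3^U=\alpha s^2t+\overline\alpha st^2$ for some $\alpha$.
Since $\Gamma(F_2,F_2)=v^2st(s+t)$, the part of degree two of $F_3(1)$ is
\[ \Delta K_3^U+\frac{v^2}2\Delta\bigl(st(s+t)\bigr)=(4\Re\alpha+2v^2)st. \]
Hence $\Re\alpha=-v^2/2$.
By Lemma \ref{lem:range}, there is a Poincar\'e variable $\widetilde Z$ such that $\widetilde U:=1-\widetilde Z/E[\widetilde Z]$ has the same $K_2$ and $K_3$ as $U$.
By Proposition \ref{prop:if}, $\widetilde Z$ satisfies (A) with the orders $1$ and $-1$.
So the corresponding polynomials $\widetilde F_m$ solve the same differential equations, and $\widetilde F_m(1)$ is homogeneous of degree $m$.

We claim that $K_m^U=K_m^{\widetilde U}$ for all $m$.
Let $m\ge4$ and assume this for all smaller indices.
Then $F_j=\widetilde F_j$ for $j<m$.
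Put
\[ P:=K_m^U-K_m^{\widetilde U},\qquad Q:=K_{m+1}^U-K_{m+1}^{\widetilde U},\qquad R:=st(\partial_sP+\partial_tP). \]
By \eqref{eq:flow}, $F_m-\widetilde F_m=e^{\tau\Delta}P$.
This is homogeneous of degree $m$ at $\tau=1$, so $\Delta P=0$ and $F_m-\widetilde F_m=P$ for all $\tau$.
Consequently, $H:=F_{m+1}-\widetilde F_{m+1}$ satisfies $\partial_\tau H=\Delta H+2vR$, and
\[ H(1)=e^\Delta Q+2v\sum_{k\ge0}\frac{\Delta^kR}{(k+1)!}. \]
The parts of degrees $m$ and $m-1$ of $H(1)$ vanish, that is,
\[ \Delta Q+v\Delta R=0,\qquad\frac12\Delta^2Q+\frac v3\Delta^2R=0. \]
It follows that $\Delta^2R=0$.

For $a,b\ge1$, let
\[ e_{a,b}:=\frac{s^at^b}{a!\,(a-1)!\,b!\,(b-1)!}, \]
and let $e_{a,0}=e_{0,b}=0$.
Then $\Delta e_{a,b}=e_{a-1,b}+e_{a,b-1}$ and
\[ st(\partial_s+\partial_t)e_{a,b}=ab(b+1)e_{a,b+1}+ab(a+1)e_{a+1,b}. \]
Since $st$ divides $P$ and $\Delta P=0$, there is a constant $c$ such that
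\[ P=c\sum_{a+b=m}(-1)^ae_{a,b},\qquad\text{and hence}\qquad R=c\sum_{a+b=m+1}(-1)^aab(b-a)e_{a,b}. \]
The coefficient of $e_{1,m-2}$ in $\Delta^2R$ is
\[ c\bigl(-m(m-1)+4(m-1)(m-3)-3(m-2)(m-5)\bigr)=6c(m-3). \]
As $m\ge4$, we obtain $c=0$, and the claim is proved.

Thus $U$ and $\widetilde U$, viewed as vectors in $\mathbb R^2$, have the same moments.
Since $|\widetilde U|$ has an exponential moment, $U\eqd\widetilde U$.
We take $\gamma:=E[Z^p]/E[\widetilde Z]$.
\end{proof}

\section{Characterizations of distributions}\label{sec:char}

\subsection{Poincar\'e distributions}

\begin{Thm}\label{thm:poincare}
Let $-1\le q<p\le1$, and let $Z$ be a non-constant $\mathbb H^*$-valued random variable.
If $(p,q)=(1,-1)$, assume that $P(Z\in\mathbb H)>0$.
Then the following are equivalent:\\
(i) $M_{n,p}\eqd M_{n,q}$ for every $n\ge1$.\\
(ii) $M_{n,p}\eqd M_{n,q}$ for all sufficiently large $n$.\\
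(iii) $(p,q)=(1,-1)$ and $Z$ follows a Poincar\'e distribution.
\end{Thm}

\begin{proof}
By Proposition \ref{prop:if}, we only need to show that (ii) implies (iii).

We first exclude the case that $Z$ is almost surely real and exactly one of $p=1$ and $q=-1$ holds.
In this case, one of the means never lies in $\mathbb H$, while the other lies in $\mathbb H$ whenever the sample contains both signs.
So $Z$ has a constant sign.
Then $|M_{n,q}|\le|M_{n,p}|$, and for $n\ge2$ the inequality is strict with positive probability.
This contradicts (ii).

Hence $P(Z\in\mathbb H)>0$ or $-1<q<p<1$.
Since $\log(-1/z)=i\pi-\log z$ on $\mathbb H^*$, the power mean of order $-r$ of the variables $-1/Z_j$ is $-1/M_{n,r}$.
If $p\le0$, then $-1/Z$ satisfies (A) with the orders $-q>-p\ge0$, contrary to Proposition \ref{prop:orders}.
So $p>0$, and (A) holds for $Z$.

By Propositions \ref{prop:orders} and \ref{prop:law}, $q=-p$ and $Z^p\eqd\gamma\widetilde Z$.
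The support of $Z^p$ is then the half-plane $\gamma\overline{\mathbb H}$.
It is also contained in the sector between the arguments $0$ and $p\pi$.
Hence $p=1$ and $\gamma>0$, and $Z$ follows a Poincar\'e distribution.
\end{proof}

\begin{Rem}
(i) For a Poincar\'e sample, all $M_{n,p}$ have the same expectation by \cite[Theorem 5.4 and Remark 5.6]{OO}.
By Theorem \ref{thm:poincare}, any two of them other than the arithmetic and harmonic means differ in law for infinitely many $n$.\\
(ii) Let $Z=X+\alpha$, where $X$ is real and non-constant and $\alpha\in\mathbb H$.
Then \eqref{eq:main} fails for every pair of orders, even when $X$ follows a Cauchy distribution.
\end{Rem}

\subsection{Cauchy distributions}

We turn to real samples and the pair $(1,-1)$.
Let $X$ be a real random variable with $P(X=0)=0$.
Let $\varphi$ and $\widetilde\varphi$ be the characteristic functions of $X$ and $-1/X$.
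For $Z=X$, condition \eqref{eq:main} says that
\begin{equation}\label{eq:real}
\av{-1/X}\eqd-1/\av{X}\quad\text{for all sufficiently large }n,
\end{equation}
and both averages are then almost surely non-zero.
This condition is symmetric in $X$ and $-1/X$.

\begin{Lem}\label{lem:analytic}
Assume \eqref{eq:real} and that $\varphi(s)\to0$ as $s\to\infty$.
Let $t_0\ge0$ and $\widetilde\varphi(t_0)\ne0$.
Then there are an open disc $\Omega$ centered at $t_0$ and a holomorphic function on $\Omega$ which equals $\widetilde\varphi$ on $\Omega\cap[0,\infty)$.
\end{Lem}

\begin{proof}
We first approximate $\widetilde\varphi^{\,n}$ by an entire function.
Let $T:=t_0+1$, $\theta:=|\widetilde\varphi(t_0)|/2$ and $\rho:=\theta^{36}$.
Choose $S>0$ with $|\varphi|\le\rho$ on $[S,\infty)$.
Let $n$ be large, and put $A:=\av{X}$ and $\eta:=\rho^{n/2}$.
By \eqref{eq:real}, $\widetilde\varphi(t)^n=E[e^{-int/A}]$.
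For $0\le t\le T$, the numbers $-int/A$ and $-int/(A+i\eta)$ have non-positive real parts, so
\[ \bigl|\widetilde\varphi(t)^n-E[e^{-int/(A+i\eta)}]\bigr|\le E\Bigl[\min\Bigl\{2,\frac{nT\eta}{A^2}\Bigr\}\Bigr]\le4nT\,E\Bigl[\frac\eta{\eta+A^2}\Bigr]. \]
Furthermore,
\[ E\Bigl[\frac\eta{\eta+A^2}\Bigr]=n\sqrt\eta\,\Re\int_0^\infty e^{-n\sqrt\eta s}\varphi(s)^nds\le nS\sqrt\eta+\rho^n. \]

Let
\[ J(z):=\sum_{k\ge0}\frac{(-z)^k}{k!\,(k+1)!}=\frac{J_1(2\sqrt z)}{\sqrt z}, \]
where $J_1$ is the Bessel function.
Then $|J|\le1$ on $[0,\infty)$ and $|J(z)|\le e^{2\sqrt{|z|}}$ on $\mathbb C$.
Termwise integration gives $e^{-x/w}=1-x\int_0^\infty e^{-ws}J(xs)ds$ for $x\ge0$ and $\Re w>0$.
With $x=nt$ and $w=\eta-iA$, we obtain
\[ E[e^{-int/(A+i\eta)}]=1-n^2t\int_0^\infty e^{-n\eta s}\varphi(s)^nJ(n^2ts)\,ds. \]
Let $\Phi_n(t)$ be the right-hand side with the integral restricted to $[0,S]$.
On $[0,T]$, the omitted part is at most $nT\rho^n/\eta$ in modulus, so the total error is $O(n^2\theta^{9n})$.
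Thus $\Phi_n$ is entire, and there is $C>0$ such that, for large $n$,
\begin{equation}\label{eq:approx}
|\Phi_n-\widetilde\varphi^{\,n}|\le\theta^{8n}\ \text{ on }[0,T],\qquad|\Phi_n(z)|\le e^{Cn}\ \text{ for }|z|\le T+1.
\end{equation}

We now take $n$-th roots.
By \eqref{eq:approx}, $|\Phi_{2n}-\Phi_n^2|$ is at most $4\theta^{8n}$ on $[0,T]$ and at most $2e^{2Cn}$ on the disc $|z|\le T+1$.
Let $\omega$ be the harmonic measure of the slit $[0,T]$ in this disc.
It is continuous and equals $1$ on the slit.
By the two-constant theorem (see \cite[Section 4.3]{Ransford}),
\[ |\Phi_{2n}-\Phi_n^2|\le(4\theta^{8n})^{\omega}(2e^{2Cn})^{1-\omega}. \]
Hence there is a disc $\Omega$ centered at $t_0$, of radius less than one, on which $|\Phi_{2n}-\Phi_n^2|\le\theta^{4n}$ for all large $n$.

Fix a large $N$.
Since $|\Phi_N(t_0)|\ge(2\theta)^N-\theta^{8N}>2\theta^N$, we can shrink $\Omega$ so that $|\Phi_N|\ge2\theta^N$ on it.
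From now on, $n$ runs through $N,2N,4N,\dots$.
By induction, we have on $\Omega$
\[ |\Phi_n|\ge2\theta^n,\qquad|\Phi_{2n}/\Phi_n^2-1|\le1/4. \]
Choose a holomorphic $L_N$ on $\Omega$ with $e^{NL_N}=\Phi_N$, and let $L_{2n}:=L_n+\frac1{2n}\log(\Phi_{2n}/\Phi_n^2)$.
Then $e^{nL_n}=\Phi_n$, and $L_n$ converges uniformly to a holomorphic function $L$.

On the interval $\Omega\cap[0,\infty)$, the continuous function $g_n:=\widetilde\varphi e^{-L_n}$ satisfies $|g_n^n-1|\le1/2$ by \eqref{eq:approx}.
So $g_n$ is a constant root of unity times $\exp(\frac1n\log(g_n^n))$, and $g_n(t)/g_n(t_0)\to1$.
Therefore $\widetilde\varphi=\widetilde\varphi(t_0)e^{L-L(t_0)}$ on this interval.
\end{proof}

\begin{Thm}\label{thm:cauchy}
Let $X$ be a real random variable with $P(X=0)=0$.
Assume that the characteristic functions of $X$ and $1/X$ vanish at infinity, as is the case if $X$ has a density.
Then the following are equivalent for $Z=X$:\\
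(i) $M_{n,1}\eqd M_{n,-1}$ for every $n\ge1$.\\
(ii) $M_{n,1}\eqd M_{n,-1}$ for all sufficiently large $n$.\\
(iii) $X$ follows a Cauchy distribution.
\end{Thm}

\begin{proof}
Again we only need to show that (ii) implies (iii).
We apply Lemma \ref{lem:analytic} at $t_0=0$ to $X$ and to $-1/X$.
There are functions $\psi$ and $\widetilde\psi$, holomorphic near $0$ and vanishing at $0$, such that $\varphi=e^{-\psi}$ and $\widetilde\varphi=e^{-\widetilde\psi}$ for small $t\ge0$.
Their real parts are non-negative there.

Fix $\lambda>0$.
For real $x\ne0$, we have
\[ \frac\lambda{\lambda-ix}+\frac{\lambda^{-1}}{\lambda^{-1}+i/x}=1. \]
We put $x=\av{X}$ and take expectations.
By \eqref{eq:real}, for large $n$,
\begin{equation}\label{eq:two}
\lambda\int_0^\infty e^{-n\lambda t}\varphi(t)^ndt+\frac1\lambda\int_0^\infty e^{-nt/\lambda}\widetilde\varphi(t)^ndt=\frac1n.
\end{equation}
The derivatives of $\lambda t+\psi(t)$ and $t/\lambda+\widetilde\psi(t)$ at $0$ have positive real parts.
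Let $\tau(u)$ and $\widetilde\tau(u)$ be the holomorphic inverses of these two functions near $0$.
For small $\delta>0$, the range $t>\delta$ contributes $O(e^{-n\lambda\delta})$ to the first integral in \eqref{eq:two}.
By Cauchy's theorem, the remaining part equals $\int e^{-nu}\tau'(u)du$ over the segment from $0$ to $\lambda\delta+\psi(\delta)$, a point with positive real part.
Repeated integration by parts shows that the first integral has the asymptotic expansion $\sum_{k\ge1}\tau^{(k)}(0)n^{-k}$.
The same holds for the second integral and $\widetilde\tau$.
Comparing coefficients in \eqref{eq:two}, we obtain, near $u=0$,
\[ \lambda\tau(u)+\widetilde\tau(u)/\lambda=u. \]
On the other hand, $u=\lambda\tau+\psi(\tau)=\widetilde\tau/\lambda+\widetilde\psi(\widetilde\tau)$.
Hence $\widetilde\tau=\lambda\psi(\tau)$ and $\widetilde\psi(\widetilde\tau)=\lambda\tau$, so that
\[ \widetilde\psi(\lambda\psi(t))=\lambda t\quad\text{for $t$ near $0$.} \]
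For $\lambda=1$, this says that $\widetilde\psi$ is the inverse of $\psi$.
For $\lambda=2$, it then says that $\psi(2t)=2\psi(t)$.
Therefore $\psi(t)=ct$ for a constant $c$.

Let $t_1>0$ be the supremum of those $t$ for which $\varphi(s)=e^{-cs}$ on $[0,t]$.
If $t_1$ were finite, then $\varphi(t_1)\ne0$, and Lemma \ref{lem:analytic} for $-1/X$ together with the identity theorem would extend the equality beyond $t_1$.
So $\varphi(t)=e^{-ct}$ for all $t\ge0$.
Since $\varphi$ vanishes at infinity, $\Re c>0$, and $X$ follows the Cauchy distribution with location $-\Im c$ and scale $\Re c$.
\end{proof}

\begin{Rem}
(i) We do not know whether the decay assumption in Theorem \ref{thm:cauchy} can be replaced by the assumption that $X$ is not constant.
For all other pairs of orders, real samples are covered by Theorem \ref{thm:poincare} without such an assumption.\\
(ii) Both proofs let $n\to\infty$.
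We do not know whether finitely many sample sizes suffice for either characterization.
\end{Rem}

\begin{thebibliography}{99}

\bibitem{AOO1} Y. Akaoka, K. Okamura and Y. Otobe, {\it Limit theorems for quasi-arithmetic means of random variables with applications to point estimations for the Cauchy distribution}, arXiv:2104.06110.

\bibitem{AOO2} Y. Akaoka, K. Okamura and Y. Otobe, {\it Properties of complex-valued power means of random variables and their applications}, arXiv:2207.09694.

\bibitem{BB1} O. E. Barndorff-Nielsen and P. Bl\ae sild, {\it Reproductive exponential families}, Ann. Statist. 11 (1983), 770--782.

\bibitem{BB2} O. E. Barndorff-Nielsen and P. Bl\ae sild, {\it Combination of reproductive models}, Ann. Statist. 16 (1988), 323--341.

\bibitem{Daniels} H. E. Daniels, {\it Exact saddlepoint approximations}, Biometrika 67 (1980), 59--63.

\bibitem{Jensen} J. L. Jensen, {\it On the hyperboloid distribution}, Scand. J. Statist. 8 (1981), 193--206.

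\bibitem{Knight} F. B. Knight, {\it A characterization of the Cauchy type}, Proc. Amer. Math. Soc. 55 (1976), 130--135.

\bibitem{Menon1} M. V. Menon, {\it A characterization of the Cauchy distribution}, Ann. Math. Statist. 33 (1962), 1267--1271.

\bibitem{Menon2} M. V. Menon, {\it Another characteristic property of the Cauchy distribution}, Ann. Math. Statist. 37 (1966), 289--294.

\bibitem{Nakayasu} A. Nakayasu, {\it Complex harmonic mean}, arXiv:2602.08292.

\bibitem{NO} F. Nielsen and K. Okamura, {\it Information measures and geometry of the hyperbolic exponential families of Poincar\'e and hyperboloid distributions}, arXiv:2205.13984.

\bibitem{Okamura} K. Okamura, {\it Characterizations of the Cauchy distribution associated with integral transforms}, Studia Sci. Math. Hungar. 57 (2020); arXiv:2007.09707.

\bibitem{OO} K. Okamura and Y. Otobe, {\it Power means of random variables and characterizations of distributions via fractional calculus}, arXiv:2312.02698.

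\bibitem{Ransford} T. Ransford, {\it Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{TY} K. Tojo and T. Yoshino, {\it An exponential family on the upper half plane and its conjugate prior}, in: Geometric Structures of Statistical Physics, Information Geometry, and Learning, Springer, 2021.

\end{thebibliography}

\end{document}
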